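# Possibly Nonstationary Long-Horizon Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long-horizon predictability is usually measured by regressing overlapping returns on a persistent predictor. We ask how accurately any method can measure it. The predictor is a β-recurrent Markov chain that satisfies density bounds on a compact interval and visits it about $a(n)$ times in $n$ periods. Expected returns have smoothness $s>1$, and forecast error variances grow at most linearly with time. Squared error is averaged over the horizons $1,\dots,\tau$, with $\tau=o(n)$, and integrated over a subinterval from which the predictor cannot leave the interval in one step.

We propose a cross-validated recursion of regressions that stops each return when the predictor re-enters the interval. Without knowing β or $s$, it estimates expected returns up to additive constants at the rate $a(n)^{-2s/(2s+1)}+\tau/(a(\tau)a(n))$. The constants add $\tau a(\tau)/a(n)$. Both rates are minimax for random walks with bounded steps and, if $\tau=O(a(\tau)a(n))$, for a family of chains covering every degree of recurrence. For these predictors and $\tau\to\infty$, piecewise polynomial regression of overlapping returns has worst-case error at least of order $\min\{1,(\tau/a(n))^{2s/(2s+1)}\}$, even with a data-driven bandwidth. With a random walk it cannot recover the shape of expected returns once $\tau$ reaches $\sqrt n$, whereas the recursion does so for every $\tau=o(n)$.

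*Keywords:* Minimax Rates, Overlapping Returns, Predictive Regressions, Recurrence.

## 1 Introduction

Much of the evidence for return predictability comes from regressions of overlapping multi-period returns on a persistent variable. The linear version has been studied extensively (Hodrick (1992), Valkanov (2003), Boudoukh et al. (2008)). Nonparametric theory for possibly nonstationary predictors has concentrated on one-period regressions (Karlsen and Tjøstheim (2001), Kasparis et al. (2015), Duffy (2020)).

Bandi, Corradi and Wilhelm (2016) bring the two subjects together. They study one-period cross-validation for β-recurrent chains, and then smooth overlapping three- and five-year returns against the dividend yield. Their nonlinearities and economic gains appear at these long horizons, which their theory does not cover. This leaves a question that comes before the choice of bandwidth: how much can one path of a possibly nonstationary predictor reveal about long-horizon expected returns, and does the overlapping regression extract it?

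We answer in terms of minimax rates. It is important to separate the *level* of the expected return from its *shape*, meaning its variation with the predictor. The shape is what constitutes predictability. Suppose the predictor visits a compact set about $n^\beta$ times in $n$ periods, and put $\alpha=2s/(2s+1)$. Under the conditions of Theorems 1–3, worst-case squared errors have the following orders.

| Predictor | Shape, overlapping regression (at least) | Shape, minimax | Level and shape, minimax |
|---|---|---|---|
| Positive recurrent | $(\tau/n)^{\alpha}$ | $n^{-\alpha}$ | $n^{-\alpha}+\tau^2/n$ |
| Random walk | $1\wedge(\tau/\sqrt n)^{\alpha}$ | $n^{-\alpha/2}+\sqrt{\tau/n}$ | $n^{-\alpha/2}+\sqrt{\tau^3/n}$ |
| General β | $1\wedge(\tau/n^\beta)^{\alpha}$ | $n^{-\alpha\beta}+\tau^{1-\beta}/n^\beta$ | $n^{-\alpha\beta}+\tau^{1+\beta}/n^\beta$ |

The overlapping regression thus loses a power of the horizon, which bandwidth selection cannot repair. A τ-period return contains τ periods of noise. Once the predictor is back in the region of estimation, the rest of that return can be replaced by a fitted value, and on average only about $\tau^{1-\beta}$ periods of noise remain. The difficulty is that fitted values are then fed back about $\tau^\beta$ times. We show that their errors accumulate only in the level.

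Several ingredients have precedents.

- Chen et al. (2004) show that multistage smoothing improves on direct smoothing at a fixed horizon for mixing series.
- Stopping at return times is familiar in regenerative simulation (Fox and Glynn (1989), Calvin et al. (2006)).
- Our recursion is a relative of least-squares temporal difference learning (Bradtke and Barto (1996)), studied nonparametrically under mixing by Duan and Wainwright (2022). For discrete states and independent episodes, Cheikhi and Russo (2023) show that differences of values can be easier to estimate than values. Mou and Qian (2024) iterate inside a set of states and use realized returns outside it.
- Our proofs use the positivity argument of Tsitsiklis and Van Roy (1997) and the generating functions of renewal theory (Garsia and Lamperti (1962), Melbourne and Terhesiu (2012)).

We are not aware of earlier minimax results that allow both a growing horizon and a null recurrent predictor.

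Section 2 gives the assumptions, and Section 3 analyzes the estimator. Section 4 provides lower bounds for all estimators, and Section 5 treats the overlapping regression. Section 6 concludes and states the limits of the results. The appendix contains the proofs.

## 2 The Model

Let $\{X_t\}$ be a real-valued, time-homogeneous Markov chain relative to a filtration $\{\mathcal F_t\}$, with transition kernel $P$. Fix $\mathcal C=[-2,2]$ and $I=[-1,1]$, and let $X_0\in\mathcal C$. Denote the visits to $\mathcal C$ by $0=t_0<t_1<\cdots$, and put
$$Z_i=X_{t_i},\qquad L_i=t_{i+1}-t_i,\qquad L=L_0 .$$

**Assumption 1.**

1. *There are $k_0\ge1$ and $\delta>0$ such that, for all $x\in\mathcal C$, $P_x(L<\infty)=1$ and $P_x(t_{k_0}=k_0,\ Z_{k_0}\in dy)\ge\delta\,dy$ on $\mathcal C$. The chain $\{Z_i\}$ then has a unique invariant law $\pi$, and we define*
$$v(u)=E_\pi(L\wedge u),\qquad a(u)=u/v(u).$$
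2. *There is $\Lambda$ such that $E_x[L\wedge u;\ Z_1\in dy]\le\Lambda v(u)\,dy$ for all $x\in\mathcal C$ and $u>0$.*
3. *The function $a$ is regularly varying with index $\beta\in(0,1]$.*

**Assumption 2.** *$P(x,\mathcal C)=1$ for all $x\in I$.*

By Lemma 1 below, $a(n)$ is the order of the number of visits to $\mathcal C$. Assumption 1.3 is therefore β-recurrence, expressed through return times. Outside $\mathcal C$ the dynamics are restricted only through the time and place of return.

**Remark 1 (Random walks).** Let the steps be iid with mean zero and a bounded density that is supported in $[-1,1]$ and bounded away from zero near the origin. Assumptions 1.1 and 2 are immediate.

From any starting point, the point of entry into $\mathcal C$ has a uniformly bounded density, because the expected time spent in $[-3,3]$ before entry is bounded. The walk cannot jump over $\mathcal C$. Started at $y>0$, it stays positive for $k$ steps with probability asymptotic to $c(y)k^{-1/2}$, where $c(y)>0$ (Kozlov (1976)). By monotonicity in $y$, $P_\pi(L>k)\sim ck^{-1/2}$ and $\sup_{x\in\mathcal C}P_x(L>k)=O(k^{-1/2})$. The Markov property at time $k$ now gives Assumption 1.2, and Assumption 1.3 holds with $a(u)\asymp v(u)\asymp\sqrt u$. □

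**Remark 2 (Corridor chains).** Let $q:\mathcal C\to[0,1/2]$ be smooth, even, zero on $I$ and not identically zero. Let $D$ be a positive integer-valued variable with $E(D\wedge u)$ regularly varying of index $1-\beta$.

From $x\in\mathcal C$, the chain moves to $3\operatorname{sgn}x$ with probability $q(x)$. Otherwise it draws from the density $(1+xy/8)/4$ on $\mathcal C$. From $\pm(2+k)$, $k\ge1$, it moves to $\pm(3+k)$ with probability $P(D>k\mid D\ge k)$, and otherwise to a uniform point of $\mathcal C$.

Assumptions 1 and 2 hold with $v(u)=1+\pi(q)E(D\wedge(u-1))$ for $u\ge1$. These chains realize every order of growth of $a$ that Assumption 1 allows. □

We observe $X_0,\dots,X_n$ and adapted, integrable returns $Y_1,\dots,Y_n$ with $E[Y_{t+1}\mid\mathcal F_t]=\mu(X_t)$. The dependence between return shocks and predictor shocks is unrestricted. With $R_{t,j}=Y_{t+1}+\dots+Y_{t+j}$, the expected $j$-period return is
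$$E[R_{t,j}\mid\mathcal F_t]=m_j(X_t),\qquad m_j=\sum_{0\le k<j}P^k\mu .$$
All sequences indexed by the horizon are zero for $j\le0$. By optional stopping,
$$\varepsilon_i(j)=R_{t_i,\,j\wedge L_i}+m_{j-L_i}(Z_{i+1})-m_j(Z_i)\tag{1}$$
has mean zero given $\mathcal F_{t_i}$. Fix $s>1$ and $H,\sigma>0$.

**Assumption 3.** *For $1\le j\le\tau$:*

1. *On $\mathcal C$, the derivative of $m_j$ of order $\lceil s\rceil-1$ is Hölder with exponent $s+1-\lceil s\rceil$ and constant $H$.*
2. *$E[\varepsilon_i(j)^2\mid\mathcal F_{t_i}]\le\sigma^2E[L_i\wedge\tau\mid\mathcal F_{t_i}]$ for all $i$.*

Let $\mathcal M_\tau$ be the class of return processes that satisfy Assumption 3, for the given $P$.

**Remark 3.** Assumption 3.2 holds if the forecast revisions $Y_{t+1}+m_{j-1}(X_{t+1})-m_j(X_t)$, $j\le\tau$, have conditional variance at most $\sigma^2$, since (1) is a stopped sum of them.

For example, take a walk as in Remark 1, with characteristic function $\varphi$, and any smooth, compactly supported $\mu$. Then $\xi^2\hat\mu(\xi)/(1-\varphi(\xi))$ is a Schwartz function. Hence $\mu'=G-PG$ for a function $G$ that is bounded together with its derivatives, and $m_j'=G-P^jG$. If returns have bounded conditional variance, Assumption 3 holds with $H$ and $\sigma$ independent of τ. □

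We measure total error and shape error by
$$d(\hat m,m)=\frac1\tau\sum_{j=1}^\tau\int_I(\hat m_j-m_j)^2dx,\qquad d_0(\hat m,m)=\frac1\tau\sum_{j=1}^\tau\min_{c\in\mathbb R}\int_I(\hat m_j-m_j-c)^2dx .$$
The corresponding rates are
$$r_n=a(n)^{-\frac{2s}{2s+1}}+\frac{\tau\,a(\tau)}{a(n)},\qquad r_{0,n}=a(n)^{-\frac{2s}{2s+1}}+\frac{\tau}{a(\tau)\,a(n)} .$$
Constants implicit in $\lesssim$ do not depend on $n$, τ or the member of $\mathcal M_\tau$.

## 3 Optimal Estimation of Long-Horizon Expected Returns

Fix an integer $p\ge s$. For $J=4,8,16,\dots$, let $\mathcal S_J$ be the piecewise polynomials of degree less than $p$ on $J$ equal cells of $\mathcal C$. Let $N$ be the largest power of two with $t_{2N+1}\le n$. Let $\bar J$ be the largest power of two with $\bar J^3\le N/\log^2N$.

*Recursion.* For $j=1,\dots,\tau$ in turn, form
$$U_i(j)=R_{t_i,\,j\wedge L_i}+\hat m^{\bar J}_{j-L_i}(Z_{i+1}).\tag{2}$$
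For each $J\le\bar J$, let $\hat m_j^J\in\mathcal S_J$ be the least-squares fit of $U_i(j)$ on $Z_i$ over $0\le i<N$.

*Cross-validation.* The estimator is $\hat m=\hat m^{\hat J}$, where $\hat J\le\bar J$ minimizes
$$CV(J)=\sum_{N<i\le2N}1\{Z_i\in I\}\sum_{j=1}^\tau\big(U_i(j)-\hat m_j^J(Z_i)\big)^2 .$$
Any convention may be used when these quantities are undefined or not unique. The procedure uses neither $P$ nor β, and only an upper bound on $s$.

We reach the main theorem through four lemmas. Let $T(k)$ count the visits to $\mathcal C$ before time $k$.

**Lemma 1.** *Under Assumption 1, uniformly in $x\in\mathcal C$ and $i,k\ge1$,*
$$a(k)-O(1)\le E_xT(k)\le2a(k)+O(1),\qquad E_xT(k)^2\lesssim a(k)^2,\qquad P_x(T(k)\le i)\lesssim i/a(k).$$

The first assertion is a Markov version of the renewal inequality of Erickson (1973). The lemma shows that $N$ has the order of $a(n)$. In Lemmas 2–4 we take $N\asymp a(n)$ to be deterministic and $\tau=o(n)$.

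Let $\Phi=(1,\phi^\top)^\top$ be a real $L^2(\pi)$-orthonormal basis of $\mathcal S_{\bar J}$. For complex $z$, define
$$A(z)=E_\pi\big[\Phi(Z_0)\{\Phi(Z_0)-z^{L}\Phi(Z_1)\}^\top\big],\qquad\kappa(z)=E_\pi\big(1\wedge|1-z|L\big)=\frac1{a(1/|1-z|)} .$$
Partition $A$ into blocks $A_{00},A_{01},A_{10},A_{11}$, where the index 0 refers to the constant. Put $S=A_{00}-A_{01}A_{11}^{-1}A_{10}$. Define $\hat A,\hat\kappa,\hat v,\hat S$ by replacing $E_\pi$ with the average over $(Z_i,L_i,Z_{i+1})$, $i<N$.

**Lemma 2.** *Under Assumption 1, uniformly in $\bar J$ and $|z|<1$,*
$$\|A_{11}^{-1}\|\lesssim1,\qquad|A_{01}|+|A_{10}|\lesssim\kappa,\qquad|S|\gtrsim\kappa .$$
*Moreover, $\sup_x|\pi(f\phi^\top)A_{11}^{-1}\phi(x)|\lesssim\sup|f|$ for every bounded $f$.*

Thus the recursion is nearly singular only in the direction of the constants. The next lemma shows that the same is true in the sample. Put $\gamma=e^{-1/\tau}$ and $\omega=\bar J\sqrt{\log N/N}$, so that $\omega\sqrt{\bar J}\to0$.

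**Lemma 3.** *Under Assumption 1, $\sup_{|z|\le\gamma}\|\hat A-A\|=O_p(\omega)$. With probability tending to one, for all $|z|\le\gamma$,*
$$\hat\kappa\le2\kappa,\qquad\|\hat A_{11}^{-1}\|\lesssim1,\qquad|\hat S|\gtrsim\kappa .$$

Let Π be the $L^2(\pi)$ projection on $\mathcal S_{\bar J}$, and write $\hat m_j^{\bar J}-\Pi m_j=\ell_j+\phi^\top b_j$. Define
$$\|f\|_\circ^2=\frac1\tau\int_0^1|f(\gamma e^{2\pi\mathrm i\theta})|^2d\theta,\qquad\rho=\sqrt{v(\tau)/N}+\bar J^{-s}.$$

**Lemma 4.** *Let Assumptions 1 and 3 hold. With probability tending to one, $\ell_j$ and $b_j$, $j\le\tau$, are the initial Taylor coefficients of functions $\ell(z)$ and $b(z)$ analytic on $|z|\le\gamma$. They satisfy:*

*(a) $|\ell|\le\ell^{(1)}/\kappa+\ell^{(2)}$, where $\|\ell^{(1)}\|_\circ=O_p(\sqrt{v(\tau)/N})$ and $\|\ell^{(2)}\|_\circ=O_p(\bar J^{-s})$;*

*(b) $\|b\|_\circ=O_p(\sqrt{\bar J}\rho)$;*

*(c) $\int_{\mathcal C}\big\|E_x[z^L\phi(Z_1)]^\top b(z)\big\|_\circ^2\,dx=O_p(\rho^2)$.*

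Part (c) says that one further transition removes the factor $\sqrt{\bar J}$ in part (b). This is why the cost of the horizon and the cost of smoothing add rather than multiply.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tau=o(n)$. Then, uniformly over $\mathcal M_\tau$,*
$$d_0(\hat m,m)=O_p(r_{0,n}),\qquad d(\hat m,m)=O_p(r_n).$$
*Without Assumption 2, both bounds hold after adding $(v(\tau)/a(n))^{2s/(2s+1)}+v(\tau)\log n/a(n)$ to the rates.*

For a positive recurrent predictor, $v$ is bounded. The shape is then estimated at the one-period rate for every $\tau=o(n)$, with or without Assumption 2.

## 4 Lower Bounds

The next result applies even to estimators that know $P$.

**Theorem 2.** *Let $P$ be a chain from Remark 1 or Remark 2. Let $\tau\le n$ and $v(\tau)=O(a(n))$. There is $c>0$ such that, for all large $n$ and every estimator $\check m$,*
$$\sup_{\mathcal M_\tau}\Pr\{d_0(\check m,m)\ge c\,r_{0,n}\}\ge c,\qquad\sup_{\mathcal M_\tau}\Pr\{d(\check m,m)\ge c\,r_n\}\ge c .$$

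The condition $v(\tau)=O(a(n))$ says that $r_{0,n}$ is bounded. It is automatic for random walks and for positive recurrent chains.

## 5 Overlapping Regressions

Let $T$ be the number of dates $t\le n-\tau$ with $X_t\in\mathcal C$. Let $\tilde m_j^J\in\mathcal S_J$ be the least-squares fit of $R_{t,j}$ on $X_t$ over these dates. Consider first the returns
$$Y_{t+1}=\mu(X_t)+\tfrac\sigma2u_{t+1},\qquad u_t\text{ iid }N(0,1)\text{ and independent of }\{X_t\}.\tag{3}$$

**Lemma 5.** *Let Assumption 1 and Eq. (3) hold, with $\tau\to\infty$ and $\tau=o(n)$. There are $J_0$ and $c>0$, not depending on μ, with the following property. For large $n$, each $j\in[\tau/2,\tau]$ and each power of two $J\in[J_0,a(n)^{1/3}]$, with probability at least $c$,*
$$\min_{c'\in\mathbb R}\int_I(\tilde m_j^{J'}-c')^2dx\ge\frac{c\,\tau J}{a(n)}\qquad\text{for all }J\le J'\le T^{1/3}.$$

The lemma applies to every chain in Assumption 1, and in particular when $\mu=0$. The fitted curve displays this much predictability even when there is none.

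**Theorem 3.** *Let $P$ be a chain from Remark 1 or Remark 2, and let $\tau\to\infty$ with $\tau=o(n)$. For each $j$, let $\tilde m_j$ be a constant or one of the fits $\tilde m_j^J$, $J\le T^{1/3}$, selected by any rule. There is $c>0$ such that, for all large $n$,*
$$\sup_{\mathcal M_\tau}\Pr\Big\{d_0(\tilde m,m)\ge c\min\big\{1,(\tau/a(n))^{\frac{2s}{2s+1}}\big\}\Big\}\ge c .$$

This bound is of larger order than $r_{0,n}$ whenever $r_{0,n}\to0$. The selection rule may be any form of cross-validation, or even an oracle. Theorems 1–3 immediately give the following.

**Corollary 1.** *Let the predictor be a random walk as in Remark 1, let $\tau\le n$, and understand consistency uniformly over $\mathcal M_\tau$.*

1. *Consistent estimation in $d_0$ is possible if and only if $\tau=o(n)$.*
2. *Consistent estimation in $d$ is possible if and only if $\tau=o(n^{1/3})$.*
3. *If $\sqrt n\lesssim\tau=o(n)$, every overlapping regression in Theorem 3 is inconsistent in $d_0$, while $\hat m$ is consistent.*

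## 6 Conclusions

In the setting studied here, the overlapping regression is inefficient in rate for long-horizon predictability, whatever bandwidth is selected. Stopping returns at the predictor's next visit removes this inefficiency. Cross-validation then adapts to smoothness, recurrence and horizon together.

The results have three limits. The loss is averaged over horizons, and we give no sharp bound at a single horizon. The lower bounds cover random walks and corridor chains, so other individual chains may permit faster rates. Finally, the sharp upper bound for null recurrent chains uses Assumption 2, and our smoothers are piecewise polynomials rather than kernels.

## A Proofs

### A.1 Proofs of Section 3

Let $Q$ be the kernel of $\{Z_i\}$. Its density is at most Λ, and the density of π lies in $[\delta,\Lambda]$. Hence the projection kernel of $\mathcal S_J$ is $O(J)$ and vanishes for points in different cells. It follows that $|\Phi|^2\lesssim\bar J$ and that the projections are uniformly bounded in supremum norm. They approximate $m_j$ uniformly within $O(J^{-s})$.

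By Assumption 1.1, $Q$ is uniformly ergodic. For a bounded $f$ with values in a Hilbert space, $F=\sum_{k\ge0}Q^k(f-\pi f)$ therefore satisfies $\sup|F|\lesssim\sup|f|$, and
$$\sum_{i<k}(f(Z_i)-\pi f)=M_k+F(Z_0)-F(Z_k),\qquad M_k=\sum_{i<k}\{F(Z_{i+1})-QF(Z_i)\}.\tag{4}$$
Here $M_k$ is a martingale for $\{\mathcal F_{t_k}\}$. For a function of $(Z_i,L_i,Z_{i+1})$, we subtract its conditional mean given $Z_i$, which leaves martingale differences, and apply (4) to that mean.

**Proof of Lemma 1.** The variable $T(k)=\min\{i:t_i\ge k\}$ is a bounded stopping time, and
$$k\le\sum_{i<T(k)}(L_i\wedge k)\le2k .$$
Apply (4) to $f(x)=E_x(L\wedge k)\lesssim v(k)$. The sum has expectation $v(k)\{E_xT(k)+O(1)\}$, which proves the first claim. The Markov property gives $E_xT(k)^2\le2(\sup_yE_yT(k))^2$. Finally, $T(k)\le i$ implies $\sum_{l<i}(L_l\wedge k)\ge k$, and Markov's inequality gives the last claim. Q.E.D.

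**Proof of Lemma 2.** *Step 1.* Let $y=(\ell,b^\top)^\top$ be a complex vector and $g=\Phi^\top y$. Since $Z_0$ and $Z_1$ have the same law under $P_\pi$,
$$\operatorname{Re}y^*Ay\ge\tfrac12E_\pi|g(Z_0)-z^Lg(Z_1)|^2 .$$
Telescoping gives
$$E_\pi|g(Z_0)-z^{t_k}g(Z_k)|^2\le2k^2\operatorname{Re}y^*Ay .$$
Assumption 1.1 implies $P(x,\mathcal C)\ge4\delta$, so it also holds for $k_0+1$, with another constant. For $k\in\{k_0,k_0+1\}$, the left side is therefore at least a constant times
$$\iint|g(x)-z^kg(x')|^2\pi(dx)\pi(dx')\ge|b|^2+|1-z^k|^2|\ell|^2 .$$
Because $1-z=(1-z^{k_0+1})-z(1-z^{k_0})$, we obtain
$$\operatorname{Re}y^*Ay\gtrsim|b|^2+|1-z|^2|\ell|^2 .$$
Taking $\ell=0$ bounds $A_{11}^{-1}$. Taking $\ell=1$ and $b=-A_{11}^{-1}A_{10}$ gives $|S|\gtrsim|1-z|^2$.

*Step 2.* We have $A_{10}=E_\pi[(1-z^L)\phi(Z_0)]$ and $A_{01}^\top=E_\pi[(1-z^L)\phi(Z_1)]$. Also $|1-z^L|\le2(1\wedge|1-z|L)$. By Assumption 1.2, each vector has the form $\pi(f\phi)$ with $\sup|f|\lesssim\kappa$. Bessel's inequality bounds both by $O(\kappa)$, so $S=A_{00}+O(\kappa^2)$.

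*Step 3.* Since $\kappa\to0$ as $z\to1$, the bound on $S$ will follow if $|A_{00}|\gtrsim\kappa$ near 1. Put $u=1/|1-z|$ and $K=\lceil Bu\rceil$, where $B\ge1$. Truncate $L$ at $K$ and use $P_\pi(L>K)\le v(K)/K$ to get
$$A_{00}=(1-z)\sum_{k<K}z^k\{v(k+1)-v(k)\}+O(v(K)/K).\tag{5}$$
The remainder is $O(\eta_B\kappa)$, where $\eta_B=\sup_{u\ge1/2}a(u)/a(Bu)$. Since $a$ is nondecreasing and regularly varying with positive index, $\eta_B\to0$ as $B\to\infty$.

Let $z\to1$ along a sequence on which $u(1-z)\to w$. Then $|w|=1$ and $\operatorname{Re}w\ge0$. Since $v(ut)/v(u)\to t^{1-\beta}$, the main term in (5), divided by $\kappa=v(u)/u$, converges to
$$w\int_{[0,B]}e^{-wt}\,d(t^{1-\beta}).$$
For $\beta=1$ the measure is a unit mass at zero. As $B\to\infty$, this expression tends to $\Gamma(2-\beta)w^\beta$. Hence $|A_{00}|/\kappa\to\Gamma(2-\beta)>0$.

*Step 4.* Put $\psi^\top=\pi(f\phi^\top)A_{11}^{-1}$ and $h=\psi^\top\phi$. Then $\pi|h|\le|\psi|\lesssim\sup|f|$. The equation defining ψ reads
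$$\psi=\pi((f+f_1)\phi),\qquad f_1(x)=E_\pi[z^Lh(Z_0)\mid Z_1=x].$$
The density bounds give $\sup|f_1|\lesssim\pi|h|$. Thus $h=\Pi(f+f_1)-\pi(f+f_1)$ is bounded by a multiple of $\sup|f|$. Q.E.D.

**Proof of Lemma 3.** A Hilbert-valued martingale with increments bounded by $B$ satisfies
$$\Pr\Big(\max_{k\le N}|M_k|\ge x\Big)\le2\exp\{-x^2/(2NB^2)\}\tag{6}$$
(Pinelis (1994), Theorem 3.5). The summands of $\hat A(z)$ have Frobenius norm $O(\bar J)$ and Lipschitz constant $O(\bar J\tau)$ on $|z|\le\gamma$. Apply (4) and (6) on a grid of mesh $n^{-2}$. Since $\log n\lesssim\log N$, this proves the first claim, and with it the bound on $\hat A_{11}^{-1}$.

By (4) and $E_x(L\wedge u)^2\lesssim uv(u)$,
$$E\big(\hat v(u)/v(u)-1\big)^2\lesssim a(u)/N .$$
Over any fixed-ratio geometric grid in $[1,B\tau]$, these bounds sum to $O(a(\tau)/a(n))=o(1)$. Both $v$ and $\hat v$ are nondecreasing, $v(u)/u$ is nonincreasing, and $\hat v=v$ on $(0,1]$. Letting the grid ratio approach one gives, for every fixed $B$,
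$$\sup_{u\le B\tau}|\hat v(u)/v(u)-1|=o_p(1).\tag{7}$$
On $|z|\le\gamma$ we have $1/|1-z|\le2\tau$. Hence $\hat\kappa\le2\kappa$ with probability tending to one.

Now subtract (5) from its empirical version. By summation by parts, the main terms differ by at most
$$|1-z|\,(1+K|1-z|)\max_{k\le K}|\hat v(k)-v(k)| .$$
By (7), this is $o_p(1)\kappa$ uniformly in $z$, for fixed $B$. The remainders are $O(\eta_B\kappa)$ with probability tending to one. Since $B$ is arbitrary, $\hat A_{00}-A_{00}=o_p(1)\kappa$ uniformly.

Finally, $|\hat A_{10}|\lesssim\sqrt{\bar J}\hat\kappa$. The remaining part of $S-\hat S$ is therefore
$$(\hat A_{01}-A_{01})\hat A_{11}^{-1}\hat A_{10}+A_{01}\big(\hat A_{11}^{-1}\hat A_{10}-A_{11}^{-1}A_{10}\big)=O_p\big(\omega\sqrt{\bar J}\big)\kappa=o_p(1)\kappa .$$
Lemma 2 completes the proof. Q.E.D.

**Proof of Lemma 4.** Work on the event in Lemma 3, on which $\hat A(z)$ is invertible for $|z|\le\gamma$. We may also assume that the Gram matrix $\hat A(0)$ is within $1/2$ of the identity. Write $v=v(\tau)$ and $\zeta_j=m_j-\Pi m_j$. Put $\varepsilon_i[z]=\sum_{j\le\tau}\varepsilon_i(j)z^j$ and $\zeta(z,x)=\sum_{j\le\tau}\zeta_j(x)z^j$, and define
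$$e(z)=\frac1N\sum_{i<N}\Phi(Z_i)\varepsilon_i[z],\qquad g(z)=\frac1N\sum_{i<N}\Phi(Z_i)\{\zeta(z,Z_i)-z^{L_i}\zeta(z,Z_{i+1})\}.$$
Define ℓ and $b$ by
$$\hat A(z)\begin{pmatrix}\ell(z)\\b(z)\end{pmatrix}=e(z)+g(z).\tag{8}$$
By (1) and (2), the coefficients of $z,\dots,z^\tau$ in (8) are the normal equations for $(\ell_j,b_j)$. These have a unique solution, which proves the first assertion. Partition $e$ and $g$ in the same way as $A$.

*Noise.* Martingale orthogonality, Parseval's identity and Assumption 3.2 give
$$E\|e\|_\circ^2\lesssim\frac{\bar Jv}N,\qquad E\Big\|\frac1N\sum_{i<N}h(z,Z_i)\varepsilon_i[z]\Big\|_\circ^2\lesssim\frac vN\sup|h|^2\tag{9}$$
for every deterministic $h$.

*Approximation.* We have $\sup_x\|\zeta(\cdot,x)\|_\circ\lesssim\bar J^{-s}$, so the bound on the Gram matrix gives $\|g\|_\circ\lesssim\bar J^{-s}$. The first coordinate telescopes:
$$g_0=\frac{\zeta(z,Z_0)-\zeta(z,Z_N)}N+\frac1N\sum_{i<N}(1-z^{L_i})\zeta(z,Z_{i+1}).$$
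By Cauchy–Schwarz, the squared modulus of the last term is at most $4\hat\kappa W(z)$, where
$$W(z)=\frac1N\sum_{i<N}(1\wedge|1-z|L_i)\,|\zeta(z,Z_{i+1})|^2 .$$
Assumption 1.2 gives $EW(z)\lesssim\kappa\int|\zeta(z,x)|^2dx$. Also $N\kappa\gtrsim a(n)/a(\tau)\to\infty$. Hence $\|g_0/\kappa\|_\circ=O_p(\bar J^{-s})$.

*Part (a).* Eliminating $b$ from (8) gives
$$\hat S\ell=e_0+g_0-\hat A_{01}\hat A_{11}^{-1}(e_1+g_1).$$
Since $\hat A_{01}\hat A_{11}^{-1}=A_{01}A_{11}^{-1}+O_p(\omega)$ uniformly,
$$|\ell|\lesssim\frac{|e_0|+|A_{01}A_{11}^{-1}e_1|+O_p(\omega)(|e|+|g|)}{\kappa}+\Big(\frac{|g_0|}\kappa+|g|\Big).$$
The last assertion of Lemma 2 allows us to apply (9) to the second term in the numerator. Moreover, $\omega\sqrt{\bar J}\to0$, and $\omega\bar J^{-s}=o(N^{-1/2})$ because $s>1$. The numerator thus has norm $O_p(\sqrt{v/N})$. This proves (a). In particular, $\|\kappa\ell\|_\circ=O_p(\rho)$.

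*Part (b).* Use $b=\hat A_{11}^{-1}(e_1+g_1-\hat A_{10}\ell)$ and $|\hat A_{10}|\lesssim\sqrt{\bar J}\kappa$.

*Part (c).* Put $\psi_x^\top=E_x[z^L\phi(Z_1)]^\top A_{11}^{-1}$. Since $Q(x,\cdot)$ has a bounded density, Lemma 2 shows that $|\psi_x|$ and $\sup|\psi_x^\top\phi|$ are bounded uniformly in $x$ and $z$. By (8),
$$E_x[z^L\phi(Z_1)]^\top b=\psi_x^\top e_1+\psi_x^\top g_1-\psi_x^\top\hat A_{10}\ell-\psi_x^\top(\hat A_{11}-A_{11})b .$$
The first term is controlled by integrating (9) over $x$. The others have norm $O_p(\rho)$ uniformly in $x$. For the third, use $|\psi_x^\top\hat A_{10}|\lesssim\hat\kappa$. For the fourth, use part (b) and $\omega\sqrt{\bar J}\to0$. Q.E.D.

**Proof of Theorem 1.** It suffices to argue along an arbitrary sequence of members of $\mathcal M_\tau$. By Lemma 1, outside an event of arbitrarily small probability, $N$ takes one of a bounded number of deterministic values of order $a(n)$. We may therefore treat it as deterministic.

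Write $v=v(\tau)$. Set $v_I=1$ under Assumption 2 and $v_I=v$ otherwise. For sequences of functions, let $\|f\|^2=\tau^{-1}\sum_{j\le\tau}\int_If_j^2$. By Parseval's identity, the mean square of the first τ Taylor coefficients of an analytic function is at most $\exp(2)$ times its squared $\|\cdot\|_\circ$ norm. We use this repeatedly.

*Step 1: a fixed $J$.* Let $\hat\Pi_J$ denote least-squares fitting on $\mathcal S_J$. It acts cell by cell, and $I$ is a union of cells. By Lemma 3 at $z=0$, empirical and population norms are equivalent on $\mathcal S_{\bar J}$. We have
$$\begin{aligned}\hat m_j^J-m_j-\ell_j={}&(\hat\Pi_Jm_j-m_j)+\hat\Pi_J[\varepsilon_i(j)]-\hat\Pi_J[\zeta_{j-L_i}(Z_{i+1})]\\&+\hat\Pi_J[\phi(Z_{i+1})^\top b_{j-L_i}]+\hat\Pi_J[\ell_{j-L_i}-\ell_j].\end{aligned}$$
The first and third terms have norm $O_p(J^{-s})$. The second has norm $O_p(\sqrt{Jv_I/N})$, by martingale orthogonality and Assumption 3.2.

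For the fourth term it suffices, by nesting, to take $J=\bar J$. Its empirical inner products with Φ have generating function
$$\frac1N\sum_{i<N}\Phi(Z_i)z^{L_i}\phi(Z_{i+1})^\top b(z).$$
The matrix here is a block of $\hat A(0)-\hat A(z)$, so it is within $O_p(\omega)$ of its population value. Bessel's inequality and Lemma 4(b),(c) bound the term by $O_p(\rho)$.

Under Assumption 2, the fifth term equals $\ell_{j-1}-\ell_j$ on $I$. Its norm is $O_p(\rho)$ because $|1-z|\le2\kappa$. In general, $\hat\Pi_J[z^{L_i}-1]$ has $L^2$ norm $\lesssim1\wedge\sqrt J\hat\kappa$, and Lemma 4(a) gives $O_p(\sqrt{Jv/N}+\bar J^{-s})$.

Choose $J^*\asymp\max\{1,(N/v_I)^{1/(2s+1)}\}$. For large $n$, $J^*\le\bar J$ because $s>1$. Then
$$\|\hat m^{J^*}-m-\ell\|^2=O_p(r^*),\qquad r^*=(v_I/N)^{\frac{2s}{2s+1}}+v/N,\tag{10}$$
and $\rho^2\lesssim r^*$.

*Step 2: the validation responses.* Condition on $\mathcal F_{t_N}$. For $i>N$,
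$$U_i(j)=m_j(Z_i)+\ell_j+h_j(Z_i)+\xi_i(j),$$
where $E[\xi_i(j)\mid\mathcal F_{t_i}]=0$ and, with ℓ and $b$ held fixed,
$$h_j(x)=E_x\big[\ell_{j-L}-\ell_j+\phi(Z_1)^\top b_{j-L}-\zeta_{j-L}(Z_1)\big].$$
Since $E_x|1-z^L|\lesssim\kappa$, Lemma 4 gives $\|h\|=O_p(\rho)$. Uniformly over $i>N$ with $Z_i\in I$,
$$\frac1\tau\sum_{j\le\tau}E[\xi_i(j)^2\mid\mathcal F_{t_i}]=O_p(v_I+\bar J\rho^2).\tag{11}$$
Indeed, $\varepsilon_i$ contributes $O(v_I)$, while $b$ and ζ contribute $O_p(\bar J\rho^2)$. The term in ℓ contributes nothing under Assumption 2. Otherwise it contributes at most a multiple of $\|\sqrt\kappa\,\ell\|_\circ^2=O_p(a(\tau)v/N+\bar J^{-2s})=O_p(v)$.

*Step 3: selection.* Let $\langle\cdot,\cdot\rangle_V$ be the inner product underlying $CV$, divided by $N\tau$. Put $\Delta^J=\hat m^J-\hat m^{J^*}$. The inequality $CV(\hat J)\le CV(J^*)$ reads
$$\|\Delta^{\hat J}\|_V^2\le2\big\langle m+\ell+h-\hat m^{J^*}+\xi,\ \Delta^{\hat J}\big\rangle_V .$$
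By (4) and (6), the validation Gram matrix is also close to the identity. Hence, with $0/0=0$,
$$\|\Delta^{\hat J}\|^2\lesssim\|m+\ell+h-\hat m^{J^*}\|_V^2+\sum_{J\le\bar J}\frac{\langle\xi,\Delta^J\rangle_V^2}{\|\Delta^J\|^2}.$$
Given $\mathcal F_{t_N}$, each validation point has density at most Λ. The first term is therefore $O_p(r^*)$, by (10). The sum has $O(\log N)$ terms. By (11) and martingale orthogonality, it is
$$O_p\big((v_I+\bar J\rho^2)\log N/N\big)=O_p\big(v_I\log N/N+r^*\big).$$
Thus $\|\hat m-m-\ell\|^2=O_p(r^*+v_I\log N/N)$, which proves both assertions about $d_0$.

Finally, $\kappa\gtrsim1/a(\tau)$ on $|z|=\gamma$, and $a(\tau)^2v=\tau a(\tau)$. Lemma 4(a) gives $\|\ell\|^2=O_p(\tau a(\tau)/N+\bar J^{-2s})$, which proves the assertions about $d$. Q.E.D.

### A.2 Proofs of Section 4

**Proof of Theorem 2.** We use the returns (3). The Kullback–Leibler divergence from $\mu=0$ is $2\sigma^{-2}\sum_{t<n}E\mu(X_t)^2$.

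Both losses are squared seminorms, so the following standard bounds apply (Tsybakov (2009), Theorems 2.2 and 2.5). Suppose that $M+1$ hypotheses are pairwise $2\Delta$-separated. Suppose also that their divergences from the first are bounded if $M=1$, or at most $(\log M)/10$ if $M\ge2$. Then every estimator errs by at least Δ, under some hypothesis, with probability bounded away from zero. Below, $\eta>0$ is a sufficiently small constant.

*Step 1: the nonparametric term.* Let $\chi\ne0$ be smooth, compactly supported in $(0,1)$, and orthogonal to polynomials of degree less than $p$. Divide $I$ into cells of width $h$ with left endpoints $x_k$. For $w_k\in\{0,1\}$, set
$$g=\eta h^s\sum_kw_k\,\chi\Big(\frac{\cdot-x_k}h\Big),\qquad\mu=g-Pg,\qquad\text{so that }m_j=g-P^jg .\tag{12}$$
For a corridor chain, $Pg=0$. For a random walk, $P$ is a convolution and does not increase Hölder norms or Lebesgue $L^2$ norms. In both cases, Remark 3 shows that (12) belongs to $\mathcal M_\tau$.

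Let $f$ be a difference of two such functions $g$. Its compactly supported antiderivative has norm $O(h\|f\|_2)$. For the walk, Plancherel's identity therefore gives, for every $B$,
$$\|Pf\|_2\le\Big(O(Bh)+\sup_{|\xi|>B}|\varphi(\xi)|\Big)\|f\|_2 .$$
By the Riemann–Lebesgue lemma, for either chain and all small $h$,
$$\|P^jf\|_2\le\tfrac12\|f\|_2\qquad(j\ge1).\tag{13}$$

The Varshamov–Gilbert lemma supplies exponentially many vectors $w$ in $1/h$, including zero, that differ pairwise in at least an eighth of their coordinates. Each $f$ is orthogonal to constants, so (13) separates the hypotheses by a multiple of $\eta^2h^{2s}$ in $d_0$. Since μ is supported in $\mathcal C$, Lemma 1 bounds the divergences by $O(\eta^2h^{2s}a(n))$. Taking $h\asymp a(n)^{-1/(2s+1)}$ gives the first term of both rates.

This term dominates when τ is bounded, so assume from now on that τ is large. Put $v=v(\tau)$ and $\theta=\eta/\sqrt{a(n)v}$. Then
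$$\theta^2\tau\le\eta^2,\qquad\theta^2v^2=\eta^2\frac v{a(n)}\lesssim\eta^2,\qquad\theta^2\tau^2=\eta^2\frac{\tau a(\tau)}{a(n)} .$$
It suffices to find one member of $\mathcal M_\tau$ with bounded divergence and
$$d_0(m,0)\gtrsim\theta^2v^2,\qquad d(m,0)\gtrsim\theta^2\tau^2 .\tag{14}$$

*Step 2: random walks.* Take $\mu(x)=\theta\psi(x/\sqrt\tau)$ with $\psi(y)=(1+y)e^{-y^2}$. The density of $X_t$ is $O(t^{-1/2})$, so the divergence is $O(\theta^2\sqrt{\tau n})=O(1)$. For $j\le\tau$,
$$m_j^{(l)}(x)=\theta\tau^{-l/2}\sum_{k<j}E\psi^{(l)}\Big(\frac{x+X_k-X_0}{\sqrt\tau}\Big).$$
Every derivative of order $l\ge1$ is $O(\theta\sqrt\tau)=O(\eta)$ on $\mathbb R$. Assumption 3 follows from Remark 3.

We have $\psi(0)=\psi'(0)=1$, and both ψ and $\psi'$ are Lipschitz. Hence the expectations for $l=0,1$ exceed $1/2$ when $x\in I$, $k\le c\tau$ and $c$ is small. For $c\tau/2\le j\le c\tau$, this gives $m_j\gtrsim\theta\tau$ and $m_j'\gtrsim\theta\sqrt\tau\asymp\theta v$ on $I$. This proves (14).

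*Step 3: corridor chains.* Take $\mu=\theta$ on $\{3,\dots,\tau+2\}$ and zero elsewhere. Each visit to $\mathcal C$ leads to an expected $O(v)$ periods in this set before the next visit. The divergence is thus $O(\theta^2a(n)v)=O(1)$.

Put $\bar m_j=\frac14\int_{\mathcal C}m_j$ and $B_j=\frac1{32}\int_{\mathcal C}y\,m_j(y)\,dy$. For $1\le j\le\tau$ and $x\in\mathcal C$,
$$m_j(x)=(1-q(x))(\bar m_{j-1}+xB_{j-1})+q(x)\,m_{j-1}(3\operatorname{sgn}x),$$
$$m_j(-3)=E\bar m_{j-D},\qquad m_j(3)=\theta E(D\wedge j)+E\bar m_{j-D}.$$
Since $q$ is even,
$$B_j=c_1B_{j-1}+c_2\theta E(D\wedge(j-1)),\qquad0\le c_1\le\tfrac16,\quad c_2>0 .$$
Hence $0\le B_j\lesssim\theta v$, and $B_j\gtrsim\theta v$ for $j\ge\tau/2$.

We also have $|m_j-m_{j-k}|\le\theta(k\wedge\tau)$, so $|m_j(\pm3)-\bar m_j|\lesssim\theta v$. On $\mathcal C$, therefore, $m_j-\bar m_{j-1}$ is a combination of three fixed smooth functions with coefficients $O(\theta v)=O(\eta)$. This gives Assumption 3.1. Apart from the independent Gaussian noise, (1) is bounded by $2\theta(L_i\wedge\tau)+O(\theta v)$. Its conditional second moment is thus at most
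$$\{\sigma^2/4+O(\theta^2\tau+\theta^2v^2)\}\,E[L_i\wedge\tau\mid\mathcal F_{t_i}],$$
which gives Assumption 3.2.

By symmetry, $\bar m_j$ equals $\theta/2$ times the expected time spent outside $\mathcal C$ before $j$, from a uniform start. Since $\Pr(X_{k+2}\notin\mathcal C)\gtrsim\Pr(X_k\in\mathcal C)$, this time is at least a multiple of $j$ for large $j$. On $I$ we have $m_j(x)=\bar m_{j-1}+xB_{j-1}$, and (14) follows. Q.E.D.

### A.3 Proofs of Section 5

**Proof of Lemma 5.** Let the vector $f$ be an $L^2(\pi)$-orthonormal basis of the functions in $\mathcal S_J$ that vanish off $I$ and have π-mean zero. Extend it by zero outside $\mathcal C$. Its dimension is of order $J$, and $|f|^2\lesssim J$. Let $\bar f$ be its average over the sample dates with $X_t\in I$.

By Lemma 1, (4) and the maximal inequality (6), $|\bar f|^2=O_p(J/a(n))$. The same results show that, with probability tending to one, empirical and population norms are equivalent on all $\mathcal S_{J'}$ with $J'\le T^{1/3}$. Define
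$$\Xi=\frac1T\sum_{t\le n-\tau}(f-\bar f1_I)(X_t)\,R_{t,j}.$$
For $J'\ge J$, the normal equations allow us to replace $R_{t,j}$ by $\tilde m_j^{J'}(X_t)-c'$, for any constant $c'$. Cauchy–Schwarz then gives
$$|\Xi|^2\lesssim\min_{c'}\int_I(\tilde m_j^{J'}-c')^2dx .$$

Given the predictor path, Ξ is Gaussian. Its conditional second moment is at least
$$V=\frac{\sigma^2}{4T^2}\sum_{k}\Big|\sum_{k\le t<k+j}(f-\bar f1_I)(X_t)\Big|^2,$$
where $k$ ranges over the windows $[k,k+j)$ whose dates lie in $[0,n-\tau]$. Every Gaussian vector satisfies $E|\Xi|^4\le3(E|\Xi|^2)^2$. By the Paley–Zygmund inequality, $|\Xi|^2\ge V/2$ with conditional probability at least $1/12$. It remains to show that $V\gtrsim\tau J/a(n)$ with probability bounded away from zero.

*Step 1: one window.* Start at $x\in\mathcal C$, and put $T'=T(l)$ with $\tau/4\le l\le\tau$. Apply (4) to $f$. Bessel's inequality gives $|Qf|\lesssim1$, so $QF=F-f$ is bounded uniformly in $J$.

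The conditional variance $Q|F|^2-|QF|^2$ of the martingale increments is therefore $O(J)$. Its π-mean is at least a multiple of $J$ if $J_0$ is large. Apply (4) to this variance function and use Lemma 1. For large τ, this gives
$$E|M_{T'}|^2\gtrsim Ja(\tau).$$
Burkholder's inequality gives $E|M_{T'}|^4\lesssim J^2ET'^2\lesssim J^2a(\tau)^2$. The boundary terms in (4) are $O(\sqrt J)$, and $a(\tau)\to\infty$. By the Paley–Zygmund and Markov inequalities, there are constants $c_1,c_2>0$ such that, with probability at least $c_1$,
$$\Big|\sum_{i<T'}f(Z_i)\Big|^2\ge c_1Ja(\tau)\qquad\text{and}\qquad T'\le c_2a(\tau).\tag{15}$$

*Step 2: counting windows.* Call a window good if its sum of $f(X_t)$ and its number of visits satisfy the bounds in (15). Let $G$ count the good windows.

Let $\mathcal E_k$ be the event that $[k,k+j/2)$ contains a visit. Conditioning at the first such visit gives $EG\ge c_1\sum_k\Pr(\mathcal E_k)$. The expected number of visits in this half-window is $O(a(\tau))\Pr(\mathcal E_k)$. Each visit in $[\tau,n-2\tau]$ lies in at least $j/2$ half-windows. Lemma 1 therefore gives
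$$EG\gtrsim\tau a(n)/a(\tau)=a(n)v(\tau).$$
On the other hand, $G\le1+\sum_{i<T}(L_i\wedge\tau)$. Subtracting conditional means and using Lemma 1,
$$EG^2\lesssim v(\tau)^2ET^2+\tau v(\tau)ET\lesssim a(n)^2v(\tau)^2 .$$
Thus $G\gtrsim a(n)v(\tau)$ with probability bounded away from zero.

In a good window, centering changes the sum by at most $c_2a(\tau)|\bar f|=o_p(\sqrt{Ja(\tau)})$. Also $T=O_p(a(n))$. Hence, with probability bounded away from zero,
$$V\gtrsim\frac{a(n)v(\tau)\cdot Ja(\tau)}{a(n)^2}=\frac{\tau J}{a(n)} .$$
Q.E.D.

**Proof of Theorem 3.** Let $J$ be the smallest power of two exceeding $\max\{J_0,(a(n)/\tau)^{1/(2s+1)}\}$. Enlarge $J_0$ if necessary so that (13) holds for $h=4/J$. Use (12) with this $h$ and all $w_k=1$. Then $g$ is orthogonal to $\mathcal S_J$ in $L^2(I)$, and $\|g\|_2\asymp\eta J^{-s}$.

If $\tilde m_j$ is constant or uses at most $J$ cells, it belongs to $\mathcal S_J$. By (13), its squared shape error is at least $\|g\|_2^2/4$.

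Now take $j\ge\tau/2$ and work on the event in Lemma 5. Every admissible fit with more than $J$ cells is at squared distance at least $c\tau J/a(n)\ge cJ^{-2s}$ from the constants. This $c$ does not depend on η, while $\|m_j\|_2\le2\|g\|_2$. For small η, the squared shape error is again at least a multiple of $J^{-2s}$.

The fraction of horizons with an error of this size lies in $[0,1]$ and has expectation bounded away from zero. It therefore exceeds a positive constant with probability bounded away from zero. Since $J^{-2s}\asymp\min\{1,(\tau/a(n))^{2s/(2s+1)}\}$, the theorem follows. Q.E.D.
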